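# Information carried by the ghost correlations of random matrix ensembles with logarithmic soft confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $U(N)$ invariant "$\lambda$-ensembles", with potential $V(x)=\gamma^{-1}[\sinh^{-1}|x|]^{1+\lambda}$, a level at $x$ is correlated with the levels near $-x$. We ask how much information these ghost correlations carry, as measured by the Shannon mutual information $I_N$ between the positive and the negative spectrum. For fixed $\lambda,\gamma$ and $N\to\infty$ we prove that: i) if $\lambda>1$, then $I_N\sim\frac18[2\gamma N/(1+\lambda)]^{1/\lambda}$, one eighth of the logarithm of the condition number, and ii) if $0<\lambda<1$, then $I_N\sim N\ln2$, the largest value that any potential allows. At $\lambda=1$ the two laws are recovered by letting $\gamma\to0$ and $\gamma\to\infty$ after $N\to\infty$. The coefficient $1/8$ is shared by all unitary ensembles that obey a tail bound and are regular, in a sense defined below, at most energy scales. In particular $I_N\sim\frac18\ln N$ for the GUE. For an arc of angle $\theta$ and its complement in the CUE, the information is asymptotic to $\frac14\ln[N\sin(\theta/2)]$ whenever this quantity diverges. This proves, for free fermions on a continuous ring, the leading-order law predicted by conformal field theory.

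## I. Introduction

Level statistics in random matrix theory are usually described by correlation functions of a few levels. For strong confinement these take the Wigner-Dyson form. Muttalib, Chen, Ismail and Nicopoulos [1] found a different kernel for potentials growing like $\ln^2|x|$. Canali and Kravtsov [2] noticed that it contains a "ghost peak": part of the correlation hole of a level at $x$ lies near $-x$. For very weak confinement of this type, the moduli of the levels form a crystal [3,4]. Choi and Muttalib [5] studied the family $V\sim[\ln|x|]^{1+\lambda}$ and observed numerically that the ghost peak persists and grows as $\lambda$ decreases.

The ghost peak suggests a question that the two-level function does not answer. *How much does the positive half of the spectrum reveal about the negative half?* The natural measure is their mutual information. It involves correlations of every order. It also does not depend on the unfolding, which is a delicate matter in these ensembles. We know of no earlier study of it for soft confinement.

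The closest work concerns critical quantum chains. From numerical data, Alcaraz and Rajabpour [6] conjectured that the configurations on two complementary arcs of a ring have mutual information $c/4$ times the logarithm of the chord length, where $c$ is the central charge. Stéphan [7] derived this for the free boson, $c=1$, by conformal field theory. We are not aware of a proof, even for free fermions. Holevo's inequality [8] bounds the information by the entanglement entropy, whose coefficient is $1/3$ [9]. Central limit theorems such as Johansson's [10] give no upper bound, since information could be hidden in the microscopic positions of the levels.

We obtain the leading asymptotics in two steps. First, the smoothed spectrum is Gaussian in the sense of entropy per energy scale. Here we use the loop equation [10] as a Stein identity, an idea of Lambert, Ledoux and Webb [11], and pass to entropy in the manner of Ledoux, Nourdin and Peccati [12]. Second, smoothing loses almost no information. Here we apply the area-law inequality of Wolf, Verstraete, Hastings and Cirac [13] conditionally on the smoothed data. The limiting Gaussian field corresponds to the thermal Luttinger liquid used to describe the case $\lambda=1$ [14].

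Section II contains two bounds valid for every potential, and Sec. III defines the ensembles. The theorems are stated and proved in Sec. IV and discussed in Sec. V.

## II. Orthogonal Polynomial Method

The eigenvalues have joint density
$$
P_N\propto\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^Ne^{-V(x_i)}. \tag{1}
$$
The potential may depend on $N$. We assume that it is $C^3$ on $\mathbb R^*=\mathbb R\setminus\{0\}$ and that $\int(1+x^2)^{N-1}e^{-V}dx<\infty$.

Let $X_+$ and $X_-$ be the sets of positive and negative eigenvalues, and let $N_+=|X_+|$. We study
$$
I_N=I(X_+;X_-),
$$
the relative entropy of their joint law with respect to the product of the marginals. We write $\mathcal D$ for relative entropy and $\operatorname{Ent}$ for discrete or differential entropy. Constants $c,C>0$ do not depend on $N$.

Let $p_j$ be the orthonormal polynomials and $\psi_j=p_je^{-V/2}$. The levels form a determinantal process with the projection kernel $K_N(x,y)=\sum_{j<N}\psi_j(x)\psi_j(y)$. Put
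$$
\nu=\sum_j\delta_{x_j},\qquad\bar\nu=\mathbb E\nu,\qquad\xi=\nu-\bar\nu .
$$
With $\|\cdot\|_p$ the $L^p$ norm of a random variable,
$$
\|\xi(f)\|_2^2=\tfrac12\iint|f(x)-f(y)|^2K_N(x,y)^2\,dx\,dy\le\bar\nu(|f|^2). \tag{2}
$$
We use the variable $t=\ln|x|$ and the derivative $D=x\,d/dx$. The mean density per unit $t$ is $n(x)=|x|K_N(x,x)$.

For a scale $s\in\mathbb R$, let $z_s(x)=(x-ie^s)/(x+ie^s)$. Let $\operatorname{Lip}_sf$ be the Lipschitz constant of $f$ as a function of $z_s$ on the unit circle. The first lemma is a scale-invariant form of a bound of Breuer and Duits [15].

**Lemma 1.** *For all $V,N,s$ we have $\|\xi(f)\|_4\le C\operatorname{Lip}_sf$, with an absolute constant.*

*Proof.* Multiplication by $z_s$ is unitary. It keeps $pe^{-V/2}$ in the range of $K_N$ whenever $\deg p<N$ and $p(-ie^s)=0$. So $(1-K_N)z_sK_N$ has rank at most one, and
$$
\|\xi(z_s)\|_2=\|(1-K_N)z_sK_N\|_{HS}\le1 .
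$$
By (2), $\|\xi(f)\|_2\le\operatorname{Lip}_sf$.

Theorem 3.1 of [15] gives, for every finite-rank orthogonal projection kernel and bounded real $f$,
$$
\mathbb P(|\xi(f)|\ge u)\le2\exp\left[-c\min\left(u^2/\|\xi(f)\|_2^2,\ u/\sup|f|\right)\right],
$$
with $c$ absolute. After subtracting a constant, $\sup|f|\le2\operatorname{Lip}_sf$. The lemma follows. ∎

The second lemma is an elementary case of Holevo's bound [8].

**Lemma 2.** *For all $V$ and $N$, $I_N\le N\ln2$.*

*Proof.* The density of the configuration is $(\det[\psi_j(x_i)])^2$. Fix $X_+$. By Laplace expansion, the determinant lies, as a function of $X_-$, in the span of the minors $\det[\psi_j(y)]_{j\in S,\,y\in X_-}$, with $S\subset\{0,\dots,N-1\}$. Choose an orthonormal basis $b_1,\dots,b_d$ of this span, so that $d\le2^N$.

By Cauchy-Schwarz, the conditional density satisfies $P(X_-|X_+)\le d\,q(X_-)$, where $q=d^{-1}\sum|b_i|^2$ is a probability density. Hence $I_N\le\mathbb E\ln[P(X_-|X_+)/q(X_-)]\le\ln d$. ∎

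## III. The $\lambda$-ensembles and regular ensembles

The $\lambda$-ensembles [5] are defined by
$$
V(x)=\gamma^{-1}[\sinh^{-1}|x|]^{1+\lambda},\qquad\lambda,\gamma>0. \tag{3}
$$
For an even potential we write $W(t)=V(e^t)$. In the case (3), $W$ is convex, because $\sinh^{-1}e^t$ is positive and convex.

We now describe a larger class. Consider a sequence of ensembles (1) with $N\to\infty$, and a sequence of scales $s_N$. Rescale the eigenvalues by $e^{-s_N}$. We call $s_N$ *regular* if there are numbers $\rho_N\to\infty$ and a smooth function $m>0$ on $\mathbb R^*$ such that the rescaled ensembles satisfy the following.

**(R1)** $\bar\nu/\rho_N\to m(x)\,dx/|x|$ vaguely on $\mathbb R^*$.

**(R2)** For every even $\eta\in C_c^\infty(\mathbb R^*)$, the force
$$
B_\eta(x)=xV'(x)-N-\int\frac{x+y}{x-y}\,(1-\eta(y))\,\bar\nu(dy)
$$
has $DB_\eta,\ D^2B_\eta=O(\rho_N)$, locally uniformly in the interior of $\{\eta=1\}$.

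For even $V$, the contributions of $\pm y$ combine into the kernel $2\coth(t-t')$. In the original variables, (R2) therefore follows from
$$
|W''|+|W'''|=O(\rho_N)\ \text{ at bounded distance from }s_N,\qquad\int e^{-2|t-s_N|}n(e^t)\,dt=O(\rho_N). \tag{4}
$$

We call the sequence of ensembles *regular of length $T=T_N\to\infty$* if there are intervals $J=[T_-,T_+]$ of length $T$, with integer endpoints, such that:

**(A)** For all $u\ge0$, the mean number of levels with $\operatorname{dist}(\ln|x|,J)>u$ is at most $Ce^{-cu}$.

**(B)** All but $o(T)$ of the integers in $J$ can be declared *good*, in such a way that every sequence of good scales, along any subsequence of $N$, has a regular subsequence.

Under these conditions the condition number $\kappa=\max|x_j|/\min|x_j|$ satisfies $\ln\kappa/T\to1$ in probability. The upper bound comes from (A). The lower bound comes from (R1) and (2), applied at the first and last good scales.

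Two classical ensembles are regular.

*The GUE.* For $V=Nx^2/2$ we use three standard facts [16]: $K_N(x,x)\le CN$ everywhere, $K_N(x,x)\le Ce^{-cNx^2}$ for $|x|\ge3$, and $K_N(x,x)/N$ converges to the semicircle density locally uniformly in $(-2,2)$. Take $J=[-\lceil\ln N\rceil,2]$, and call good the integers at distance at least $\sqrt T$ from its ends. Then (A), (R1) and (4) hold, with $\rho_N=Ne^{s_N}$ and $m=|x|/\pi$.

*The CUE.* The map $x=\sin(\varphi/2)/\sin((\theta-\varphi)/2)$ is a Möbius function of $e^{i\varphi}$ and sends the arc $0<\varphi<\theta$ to $x>0$. It turns the CUE into (1), with
$$
V=N\ln\left(x^2+2x\cos\tfrac\theta2+1\right),\qquad n(x)=\frac L\pi\,\frac{|x|}{x^2+2x\cos\frac\theta2+1},\qquad L=N\sin\tfrac\theta2 .
$$
Suppose $L\to\infty$. Then (A) holds with $J=[-\lceil\ln L\rceil,\lceil\ln L\rceil]$. Call good the integers at distance at least $\sqrt T$ from $0$ and from the ends. Along good scales of one sign, with $\rho_N=Le^{-|s_N|}$, the rescaled $n/\rho_N$ converges smoothly to $|x|^{\pm1}/\pi$. Moreover $V'=2\,\mathrm{pv}\!\int\bar\nu(dy)/(x-y)$ exactly. Thus $B_\eta=\mathrm{pv}\!\int\frac{x+y}{x-y}\eta\,d\bar\nu$, which gives (R2).

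Condition (A) will be used through the next lemma.

**Lemma 3.** *Assume (A). Let $f$ be bounded and $C^1$ on $\mathbb R^*$, and put $f_s(x)=f(xe^{-s})$. If $|f|+|Df|=O(|x|)$ at zero, then $\|\xi(f_s)\|_2\le Ce^{-c\operatorname{dist}(s,J)}$ for $s\ge T_+$. If $|f|+|Df|=O(1/|x|)$ at infinity, the same holds for $s\le T_-$.*

*Proof.* In the first case let $s'=(s+T_+)/2$. Split $f_s$ by a smooth cutoff between $|x|=e^{s'}$ and $|x|=2e^{s'}$. The inner part has $\operatorname{Lip}_{s'}\le Ce^{s'-s}$, so Lemma 1 applies. The outer part is bounded by (2) and (A). The second case is the same with $x$ replaced by $1/x$. ∎

## IV. Results

We describe the ghost peak by the measure $\mu_N$ defined by
$$
\int F\,d\mu_N=\frac1T\int_0^\infty\!\!\int_0^\infty F\left(\ln\frac xy\right)K_N(x,-y)^2\,dx\,dy .
$$
By (2), its total mass is $\operatorname{Var}N_+/T$.

**Theorem 1.** *For a regular sequence of ensembles of length $T$,*
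$$
\frac{I_N}T\to\frac18 .
$$
*Moreover $\mu_N$ converges weakly, with its total mass, to $du/[8\pi^2\cosh^2(u/2)]$. Consequently $I_N\sim\frac{\pi^2}4\operatorname{Var}N_+$.*

**Theorem 2.** *For the $\lambda$-ensembles (3), with $\lambda$ and $\gamma$ fixed as $N\to\infty$:*

*i) if $\lambda>1$, the ensembles are regular and $I_N\sim\frac18[2\gamma N/(1+\lambda)]^{1/\lambda}$;*

*ii) if $0<\lambda<1$, then $I_N\sim N\ln2$;*

*iii) if $\lambda=1$, then*
$$
\lim_{\gamma\to0}\limsup_{N\to\infty}\left|\frac{I_N}{\gamma N}-\frac18\right|=0,\qquad\lim_{\gamma\to\infty}\liminf_{N\to\infty}\frac{I_N}N=\ln2 .
$$

Theorem 1 and the examples of Sec. III give the following.

**Corollary.** *For the GUE, $I_N\sim\frac18\ln N$. For the CUE, let $\theta=\theta_N\in(0,2\pi)$ satisfy $N\sin(\theta/2)\to\infty$. Then the configurations on an arc of angle $\theta$ and on its complement have mutual information $(\frac14+o(1))\ln[N\sin(\theta/2)]$.*

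Section A verifies regularity for (3). Sections B to E prove Theorem 1, and Sec. F completes the proof of Theorem 2. By a diagonal argument, it suffices for iii) to treat sequences $\gamma_N$ that tend to $0$ or $\infty$ as slowly as we please.

### A. Eigenvalue density

Let $\lambda>1$, or let $\lambda=1$ and $\gamma_N\to0$ slowly. Define $\rho(t)=W''(t)/4$, and define $T_0$ by $W'(T_0)=2N$. Then
$$
T_0\sim\left(\frac{2\gamma N}{1+\lambda}\right)^{1/\lambda}=o(N),\qquad\rho(t)\asymp\gamma^{-1}t^{\lambda-1}\quad(t\ge1).
$$
This $\rho$ has the form of the density found in [5]. We show that the ensembles are regular of length $T\sim T_0$.

*An upper bound.* Fix $t\ge1$ and write $\rho=\rho(t)$. Let $\Phi(u)=\frac12[W(t+u)-t-u]$, and let $\Phi_2$ be its quadratic Taylor polynomial, whose leading term is $\rho u^2$. For all real $t'$ we have $|W'''(t')|\le C\gamma^{-1}(1+|t'|)^{\lambda-2}$. Hence, for all real $u$,
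$$
|\Phi(u)-\Phi_2(u)|\le h\left(\cosh\tfrac u4-1\right),\qquad h=C\rho/t .
$$
For a polynomial $p$ with $\int|p|^2e^{-V}=1$, put
$$
f(\zeta)=p(e^{t+\zeta})\exp\left[-\Phi_2(\zeta)-2h\left(\cosh\tfrac\zeta4-1\right)\right].
$$
This function is entire and decays rapidly in the strip $|\operatorname{Im}\zeta|\le\pi$. Its $L^2$ norm on the real axis is at most $1$.

On the lines $\operatorname{Im}\zeta=\pm\pi$ the argument of $p$ is real and negative, and $\operatorname{Re}\cosh(\zeta/4)=2^{-1/2}\cosh(\operatorname{Re}\zeta/4)$. The $L^2$ norm there is therefore at most $e^{\pi\Omega}$, where $\Omega=\pi\rho+2h/\pi$.

Split the Fourier integral for $f(0)$ at frequencies $\pm\Omega$ and apply Cauchy-Schwarz. This gives $|f(0)|\le\sqrt{\Omega/\pi}+1$. Since $n(e^t)$ is the maximum of $|f(0)|^2$ over such $p$ of degree less than $N$,
$$
n(e^t)\le\rho(t)+C\left(\rho(t)/t+\sqrt{\rho(t)}+1\right),\qquad t\ge1. \tag{5}
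$$
At $t=1$ the same estimates bound $f$ on $|\operatorname{Im}\zeta|\le\pi/2$. Apply this to $p(x)$ and $p(-x)$ and use the maximum principle. We obtain
$$
K_N(x,x)\le C(\lambda,\gamma),\qquad|x|\le e. \tag{6}
$$

*The edge.* Expand $p$ in Legendre polynomials on $[-e^{T_0},e^{T_0}]$, where the weight is at least $e^{-W(T_0)}$. Use $|P_j(y)|\le(2|y|)^j$ for $|y|\ge1$, and $W''\ge cN/T_0$ beyond $T_0$. For $u\ge0$ this yields
$$
n(e^{T_0+u})\le N^2e^{2N(u+\ln2)+W(T_0)-W(T_0+u)}\le N^2e^{N(2-cu^2/T_0)}. \tag{7}
$$
By (6) and (7), condition (A) holds for $J=[-T_0^{2/3},\,T_0+T_0^{2/3}]$, with the ends rounded outward.

*Good scales.* By (6) and (7), $\int_1^{T_+}n(e^t)\,dt=N/2+o(N)$. The integral of $\rho$ has the same asymptotics. By (5), the positive part of $n-\rho$ has integral $o(N)$. Therefore $\int_1^{T_+}|n-\rho|\,dt=o(N)$, and the numbers
$$
d_l=\int_1^{T_+}e^{-|t-l|}\,|n(e^t)-\rho(t)|\,dt,\qquad l\in\mathbb Z,
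$$
have sum $o(N)$.

For each $\epsilon>0$ we have $\rho\ge c_\epsilon N/T_0$ on $[\epsilon T_0,T_0]$. Let $\epsilon\to0$ slowly. By Markov's inequality, all but $o(T)$ integers $l\in J$ satisfy, uniformly, $l\to\infty$, $\rho(l)\to\infty$ and $d_l=o(\rho(l))$. At these scales (R1) holds with $m=1$ and $\rho_N=\rho(l)$. Condition (4) follows from (5), (6) and the bound on $W'''$. This proves (B).

Thus Theorem 1 implies i) and the first limit in iii).

### B. Smooth statistics at a regular scale

From here through Sec. E, the ensembles are any regular sequence. Introduce the smoothed counting functions
$$
A_\pm(s)=\sum_{x\in X_\pm}\exp(-|x|e^{-s}).
$$
By Lemma 1,
$$
A_++A_-,\quad A_\pm',\quad A_\pm'',\quad A_\pm'''\quad\text{have variance at most }C\text{ for every }s. \tag{8}
$$
For an index $a=(s_a,\pm)$ we have $A_\pm''(s_a)=\nu(g_a)$, where
$$
g_a(x)=\mathbf 1_{\pm x>0}\,g(\ln|x|-s_a),\qquad g(t)=(e^{2t}-e^t)e^{-e^t}.
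$$
The transform $\hat g(\omega)=\int g(t)e^{-i\omega t}dt=-i\omega\,\Gamma(1-i\omega)$ has no real zero other than $\omega=0$.

Define
$$
\mathcal H\phi(x)=\mathrm{pv}\!\int\frac{x+y}{x-y}\,\phi(y)\,\frac{dy}{|y|}.
$$
In the variable $t$, this is convolution with $\coth(t/2)$ within a half-axis and with $\tanh(t/2)$ between the half-axes. Its symbol, and the inverse of the symbol, are
$$
\frac{-2\pi i}{\sinh\pi\omega}\begin{pmatrix}\cosh\pi\omega&1\\1&\cosh\pi\omega\end{pmatrix},\qquad\frac{i}{2\pi\sinh\pi\omega}\begin{pmatrix}\cosh\pi\omega&-1\\-1&\cosh\pi\omega\end{pmatrix}.
$$
Apply the inverse to $g_a$ and call the result $\phi_a$. Its transform is analytic and decays exponentially in $|\operatorname{Im}\omega|<1$. So $\phi_a$ and all its $t$-derivatives are $O(e^{-|t-s_a|/2})$. Its total integral over the two half-axes vanishes, so no constant of integration appears and $\mathcal H\phi_a=g_a$.

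By Parseval's identity,
$$
\Lambda_{ab}:=\int\phi_a\,Dg_b\,\frac{dx}{|x|}=\frac1{2\pi}\int w(\omega)\,c_{ab}(\omega)\,e^{i\omega(s_a-s_b)}d\omega,\qquad w=\frac{\omega\coth\pi\omega}{2\pi}|\hat g|^2. \tag{9}
$$
Here $c_{ab}=1$ for equal signs and $c_{ab}=-\operatorname{sech}\pi\omega$ for opposite signs. Thus $\Lambda$ is symmetric and positive semidefinite.

For $v\in C_c^\infty(\mathbb R^*)$, integration by parts in (1) gives the loop equation
$$
\mathbb E[S_vF]=\mathbb E\sum_jv(x_j)\,x_j\,\partial_{x_j}F, \tag{10}
$$
where
$$
S_v=\nu\big(v\,(xV'-N)\big)-\iint M_v\,d\nu\,d\nu,\qquad M_v(x,y)=\frac{v(x)-v(y)}2\,\frac{x+y}{x-y}.
$$
The diagonal value $M_v(x,x)=Dv(x)$ is included in the double integral.

**Lemma 4.** *Suppose that the scale $s_N=0$ is regular. Fix $a$ and a lattice $\mathcal L=(\tau+\delta\mathbb Z)\times\{\pm\}$. Then, as $N\to\infty$,*
$$
\varepsilon_a:=\inf_v\Big\{\|\xi(g_a)-S_v\|_2^2+\sum_{b\in\mathcal L}\|\nu(v\,Dg_b)-\Lambda_{ab}\|_2^2\Big\}\to0 .
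$$

*Proof.* Let $v$ be supported in $U=\{x:|\ln|x||\le r+1\}$, and take $\eta=1$ near $U$. Substituting $\nu=\bar\nu+\xi$ and using $\mathbb ES_v=0$, we find
$$
S_v=\xi(f_v)-(Q_v-\mathbb EQ_v),\qquad f_v=vB_\eta-2\int M_v(\cdot,y)\,\eta(y)\,\bar\nu(dy), \tag{11}
$$
$$
\bar\nu(vB_\eta)=\iint M_v\,\eta\,d\bar\nu\;\eta\,d\bar\nu+\mathbb EQ_v, \tag{12}
$$
with $Q_v=\iint M_v\,d\xi\,d\xi$.

The function $M_v$ is smooth on the torus with coordinates $z_0(x),z_0(y)$. Expand it in a Fourier series and use $\|\xi(z_0^j)\|_4\le C|j|$ from Lemma 1. This gives $\|Q_v\|_2\le C_v$.

Next we identify the force. Take $v\ge0$, not identically zero, supported in one component of $U$. Then (12), (R1) and (R2) show that $B_\eta/\rho_N$ is bounded there. By (R2) it is therefore precompact in $C^1(U)$. Dividing (12) by $\rho_N^2$, every limit point $B$ satisfies
$$
\int vmB\,\frac{dx}{|x|}=\int vm\,\mathcal H(\eta m)\,\frac{dx}{|x|}\qquad\text{for all }v\text{ supported in }U.
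$$
Since $m>0$, we conclude that $B_\eta/\rho_N\to\mathcal H(\eta m)$ in $C^1(U)$.

By (R1), the integral term $2\rho_N^{-1}\int M_v\,\eta\,d\bar\nu$ converges smoothly on the circle to $v\mathcal H(\eta m)-\mathcal H(vm)$. Hence $\operatorname{Lip}_0(f_v/\rho_N-\mathcal H(vm))\to0$. Lemma 1 and (11) now give
$$
\|S_{v/\rho_N}-\xi(\mathcal H(vm))\|_2\to0. \tag{13}
$$

Let $\phi^r$ be $\phi_a$ cut off smoothly between $|t|=r$ and $|t|=r+1$. Take $v=\phi^r/m$, and use $v/\rho_N$ in the infimum.

Decompose $\phi_a-\phi^r$ by a partition of unity into pieces supported in $|t-l|\le1$, with $|l|\ge r-1$. The image of the $l$-th piece under $\mathcal H$ has $\operatorname{Lip}_l\le Ce^{-|l|/2}$. By Lemma 1, $\|\xi(g_a-\mathcal H\phi^r)\|_2\le Ce^{-r/2}$. With (13), the first term of $\varepsilon_a$ has upper limit at most $Ce^{-r}$.

By (R1) and Lemma 1, $\rho_N^{-1}\nu(vDg_b)\to\int\phi^rDg_b\,dx/|x|$ in $L^2$, and its norm is at most $C_re^{-|s_b|}$. By dominated convergence, the second term tends to
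$$
\sum_b\Big(\int(\phi_a-\phi^r)\,Dg_b\,\frac{dx}{|x|}\Big)^2\le C_\delta e^{-r}.
$$
Letting $r\to\infty$ completes the proof. ∎

### C. Ghost correlation peak

For $x,y>0$ one has $\int|z_s(x)-z_s(-y)|^2ds\ge c\,(1+|\ln(x/y)|)$. Apply (2), Lemma 1, and Lemma 3 for $z_0\pm1$. This gives
$$
\int(1+|u|)\,\mu_N(du)\le\frac CT\int\|\xi(z_s)\|_2^2\,ds\le C .
$$
So the $\mu_N$ are bounded and tight.

Taking $F=\xi(g_b)$ in (10), Lemma 4 shows that $\mathbb E\,\xi(g_a)\xi(g_b)\to\Lambda_{ab}$ at regular scales. The other scales contribute $o(T)$, by (B), (8) and Lemma 3. Hence for every fixed $\tau$,
$$
-\frac1T\int\operatorname{Cov}\big(A_+''(s),A_-''(s+\tau)\big)\,ds\to\frac1{2\pi}\int|\hat g|^2\,\frac{\omega\,e^{i\omega\tau}}{2\pi\sinh\pi\omega}\,d\omega .
$$
The left side equals $\iint g(t)\,g(t-u-\tau)\,dt\,\mu_N(du)$. Since $\hat g\ne0$ for $\omega\ne0$, every limit point of $\mu_N$ has Fourier transform $\omega/(2\pi\sinh\pi\omega)$. This is the transform of $1/[8\pi^2\cosh^2(u/2)]$. In particular, $\operatorname{Var}N_+\sim T/(2\pi^2)$.

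### D. Information in the smoothed spectrum

Fix an integer $\ell\ge2$ and put $\delta=\ell^{-3}$. Lengthen $J$ by less than $\ell$, so that $\ell$ divides $T$. For $s_a\in J\cap\delta\mathbb Z$ define the noisy observations
$$
Y_a=\xi(g_a)+\delta Z_a ,
$$
where the $Z_a$ are standard Gaussians, independent of each other and of the levels. Write $Y=(Y_+,Y_-)$ according to the sign of $a$. Let $G=(G_+,G_-)$ be a centered Gaussian vector with the same indices and covariance $\Sigma=\Lambda+\delta^2$.

**Lemma 5.** *For fixed $\ell$, $I(Y_+;Y_-)=I(G_+;G_-)+o(T)$.*

*Proof.* Choose any fields $v_a$, and put
$$
\mathcal R_a=\xi(g_a)-S_{v_a},\qquad\Delta_{ab}=\nu(v_aDg_b)-\Lambda_{ab}.
$$
Let $F$ be a smooth compactly supported function of $Y$. Equation (10) and Gaussian integration by parts in $Z$ give
$$
\mathbb E[Y_aF]-\sum_b\Sigma_{ab}\,\mathbb E\,\partial_bF=\mathbb E\Big[\Big(\mathcal R_a+\delta^{-1}\sum_b\Delta_{ab}Z_b\Big)F\Big].
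$$
In terms of the densities $p_Y$ and $p_G$, this says
$$
\Sigma\,\nabla\ln(p_Y/p_G)(Y)=\mathbb E\big[\mathcal R+\delta^{-1}\Delta Z\,\big|\,Y\big].
$$
The Gaussian logarithmic Sobolev inequality [17] states that
$$
\mathcal D(Y\|G)\le\tfrac12\,\mathbb E\big|\Sigma^{1/2}\nabla\ln(p_Y/p_G)(Y)\big|^2 .
$$
Since $\Sigma\ge\delta^2$, optimizing each $v_a$ yields
$$
\mathcal D(Y\|G)\le\tfrac12\,\delta^{-4}\sum_a\varepsilon_a,
$$
with $\varepsilon_a$ as in Lemma 4 for $\tau=0$.

The choice $v=0$ shows that $\varepsilon_a\le C_\ell$ for every $a$. By (B) and Lemma 4, applied after rescaling, $\varepsilon_a\to0$ uniformly over those $a$ for which $\lfloor s_a\rfloor$ is good. Hence $\mathcal D(Y\|G)=o(T)$.

Let $k\asymp T$ be the dimension of $Y$, and put $q=k^{-1}\mathbb E|\Sigma^{-1/2}Y|^2$. Gaussians maximize entropy at given second moment, so $\mathcal D(Y\|G)\ge\frac k2(q-1-\ln q)$. Thus $q\to1$, and
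$$
\operatorname{Ent}Y-\operatorname{Ent}G=\tfrac k2(q-1)-\mathcal D(Y\|G)=o(T).
$$
The same argument applies to $Y_\pm$, because $\mathcal D(Y_\pm\|G_\pm)\le\mathcal D(Y\|G)$. Finally, $I(Y_+;Y_-)=\operatorname{Ent}Y_++\operatorname{Ent}Y_--\operatorname{Ent}Y$. ∎

The Gaussian information is explicit. The blocks $\Sigma_{++}=\Sigma_{--}$ and $\Sigma_{+-}$ are symmetric Toeplitz matrices, so
$$
I(G_+;G_-)=\ln\det\Sigma_{++}-\tfrac12\sum_\pm\ln\det(\Sigma_{++}\pm\Sigma_{+-}).
$$
By Szegő's first limit theorem, for a continuous positive symbol the log-determinant per row converges to the mean logarithm of the symbol. With $\omega_j=\omega+2\pi j/\delta$, Eq. (9) gives
$$
\frac{I(G_+;G_-)}T\to i_\ell=-\frac1{4\pi}\int_{-\pi/\delta}^{\pi/\delta}\ln(1-r_\delta^2)\,d\omega,\qquad r_\delta(\omega)=\frac{\sum_jw(\omega_j)\operatorname{sech}\pi\omega_j}{\delta^3+\sum_jw(\omega_j)} .
$$
On the range of integration $|\omega_j|\ge|\omega|$, so $0\le r_\delta\le\operatorname{sech}\pi\omega$. Also $r_\delta\to\operatorname{sech}\pi\omega$ for $\omega\ne0$ as $\delta\to0$. By dominated convergence,
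$$
\lim_{\ell\to\infty}i_\ell=-\frac1{\pi^2}\int_0^\infty\ln\tanh u\,du=\frac1{\pi^2}\sum_{j\ge0}\frac1{(2j+1)^2}=\frac18 . \tag{14}
$$

### E. Information lost by smoothing

**Lemma 6.** *With $C$ independent of $\ell$,*
$$
0\le I_N-I(Y_+;Y_-)\le C\,(T/\ell+1)\ln\ell .
$$

*Proof.* The lower bound is the data processing inequality. The chain rule and data processing also give
$$
I_N-I(Y_+;Y_-)\le I(X_+;X_-|Y_+)+I(X_+;X_-|Y_-).
$$
The two terms are treated alike, and we consider the first.

*Additional observations.* Put $\tilde A=A_+-\mathbb EA_+$, and call the points $T_-,T_-+\ell,\dots,T_+$ anchors. Let $R$ consist of $N_+$ and the integers $\lfloor\ell\tilde A(s)\rfloor$ at the anchors.

By (8), consecutive anchor values differ by $O(\ell^2)$ in $L^2$. By Lemma 3, $A_+(T_-)$ and $N_+-A_+(T_+)$ have bounded variance. An integer variable of variance $\sigma^2$ has entropy at most $C+\ln(1+\sigma)$. Therefore, with $\mathcal O=(Y_+,R)$,
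$$
I(X_+;X_-|Y_+)\le\operatorname{Ent}R+I(X_+;X_-|\mathcal O),\qquad\operatorname{Ent}R\le C\,(T/\ell+1)\ln\ell. \tag{15}
$$

*Reconstruction.* Define $\sigma(s)^2=\mathbb E\operatorname{Var}(A_+(s)|\mathcal O)$. Between two anchors, $\tilde A$ equals its linear interpolant plus the integral of $\tilde A''$ against a Green function of absolute mass at most $\ell^2$.

The variable $R$ determines the interpolant to within $1/\ell$. By (8), the nearest coordinate of $Y_+$ approximates $\tilde A''(s)$ to within $C\delta$ in $L^2$. Using Lemma 3 outside $J$, and the fact that $\mathcal O$ includes $N_+$, we obtain
$$
\sigma(s)\le\frac1\ell+C\ell^2\delta\le\frac C\ell\quad(s\in J),\qquad\sigma(s)\le Ce^{-c\operatorname{dist}(s,J)}\quad(s\notin J). \tag{16}
$$

*The energy bound.* Conditioning on $\mathcal O$ fixes the number of levels on each side and multiplies (1) by a function of $X_+$ alone. The conditional law therefore has density proportional to $e^{\mathcal E}$ with respect to a product measure, where
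$$
\mathcal E(X_+,X_-)=2\sum_{x\in X_+}\sum_{y\in X_-}\ln(x+|y|).
$$
Work under this conditional law. Let $X_-'$ be an independent copy of $X_-$, and let $P_y$ be the law of $X_+$ given $X_-=y$. By convexity of relative entropy, the mutual information is at most
$$
\tfrac12\,\mathbb E\big[\mathcal D(P_{X_-}\|P_{X_-'})+\mathcal D(P_{X_-'}\|P_{X_-})\big]=\mathbb E\,\mathcal E(X_+,X_-)-\mathbb E\,\mathcal E(X_+,X_-').
$$
The normalizing constants cancel in the symmetrized divergence, and the remaining terms are integrable by (A). This is the inequality of [13].

Now insert
$$
\ln(x+|y|)=\int_{\mathbb R}\left[\exp(-e^{-s})-\exp(-xe^{-s})\exp(-|y|e^{-s})\right]ds .
$$
The integrand has constant sign, so Fubini's theorem applies. Averaging over $\mathcal O$ gives
$$
I(X_+;X_-|\mathcal O)\le-2\int\mathbb E\operatorname{Cov}\big(A_+(s),A_-(s)\,\big|\,\mathcal O\big)\,ds .
$$
Write $A_-=(A_++A_-)-A_+$. By Cauchy-Schwarz, (8) and (16), the right side is at most
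$$
2\int\big(\sigma(s)^2+C\sigma(s)\big)\,ds\le C\,(T/\ell+1).
$$
Together with (15), this proves the lemma. ∎

Lemmas 5 and 6 give $\limsup_N|I_N/T-i_\ell|\le C\ell^{-1}\ln\ell$. Letting $\ell\to\infty$ and using (14), we get $I_N/T\to1/8$. With Sec. C, this proves Theorem 1. ∎

### F. Crystalline regime

Let $\lambda<1$, or let $\lambda=1$ and $\gamma_N\to\infty$ slowly. By Lemma 2, only a lower bound is needed. The argument follows the crystal picture of [3,4].

For $\sqrt N\le j<N$, define $t_j$ by $W'(t_j)=2j+1$, and put $d_j=2/W''(t_j)$. Uniformly in $j$, we have $d_j\to\infty$ and $d_j\asymp t_j/j=o(t_j)$. Thus $W''$ is asymptotically constant within distance $2d_j$ of $t_j$, and $t_{j+1}-t_j\sim d_j$. The cells
$$
\mathcal C_j=\{x:|\ln|x|-t_j|\le d_j/3\}
$$
are therefore separated, in the variable $t$, by gaps of length at least $d$, where $d\to\infty$.

Under the probability measure proportional to $x^{2j}e^{-V}dx$, the variable $t$ has a log-concave density with mode $t_j$. At the ends of $\mathcal C_j$, its logarithm has dropped by $(1+o(1))d_j/9$. So $\mathcal C_j$ has mass $1-o(1)$. Since $x^je^{-V/2}$ lies in the range of $K_N$,
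$$
\mathbb P(\mathcal C_j\text{ is empty})=\det(1-K_N\mathbf 1_{\mathcal C_j}K_N)\le1-\|K_N\mathbf 1_{\mathcal C_j}K_N\|=o(1).
$$

Select the level of smallest modulus in each occupied cell, and call all other levels surplus. There are only $N$ levels, so the mean number of surplus levels is $o(N)$. Call a cell *clean* if it is occupied and no surplus level lies at $t$-distance less than $d/2$ from it. This property depends only on the moduli, and the mean number of clean cells is $N-o(N)$.

Let $\epsilon_j^\pm$ indicate that $X_\pm$ meets $\mathcal C_j$. In a clean cell, $\epsilon_j^+=1-\epsilon_j^-$. Fano's inequality and the concavity of binary entropy give $\operatorname{Ent}(\epsilon^+|\epsilon^-)=o(N)$.

Now condition on all the moduli and on the signs outside a clean cell, whose level has $\ln|x|=t$. By (1), the log-odds of its sign have absolute value at most
$$
2\sum_{t'}\ln\coth(|t-t'|/2),
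$$
where the sum runs over the other levels. Summed over all clean cells, these bounds total at most $CNe^{-d/2}=o(N)$.

A binary variable with log-odds $b$ has entropy at least $\ln2-|b|$. By the chain rule, and because conditioning reduces entropy, $\operatorname{Ent}\epsilon^+\ge N\ln2-o(N)$. Therefore
$$
I_N\ge I(\epsilon^+;\epsilon^-)\ge N\ln2-o(N).
$$
This proves ii) and the second limit in iii), and completes the proof of Theorem 2. ∎

## V. Summary and Discussion

In a regular ensemble, the two halves of the spectrum share one eighth of a bit per octave of energy. The potential enters the leading term only through the number of occupied octaves. That number is of order $\ln N$ for the GUE and of order $N^{1/\lambda}$ for the $\lambda$-ensembles with $\lambda>1$. The ghost correlations and the $c/4$ law for free fermions are thus two cases of one theorem. By Lemma 6, all but an arbitrarily small fraction of the information is carried by a bounded number of smooth statistics per octave.

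The information per level has a transition at $\lambda=1$. It tends to one bit for $\lambda<1$ and to zero for $\lambda>1$. In the latter case the ghost weight per level, $\operatorname{Var}N_+/N$, also tends to zero. This is compatible with the peaks computed in [5], which concern fixed energies, whereas our statements average over the whole spectrum. For $\lambda<1$ the spectrum is far from a Poisson process, whose two halves would share no information.

We have not determined $I_N/N$ at $\lambda=1$ for fixed $\gamma$, or the corrections to the leading terms. The lattice chains of [6,7] are not covered. In the orthogonal and symplectic classes, the covariance (9) should change only by a constant factor, which cancels in (14). We therefore expect the same coefficient $1/8$ there, but our proof uses the determinantal structure.
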